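# Approximation threshold and evaluation complexity of fractional knapsack with penalties: a note

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kovalev (4OR 20:209–216, 2022) proves that the Fractional Knapsack Problem with Penalties is not approximable in polynomial time unless $\mathcal P=\mathcal{NP}$, using one overweight item with a discontinuous, non-monotone penalty. He also gives an $O(n^3\log n+n^3/\varepsilon^2)$ time approximation scheme for non-negative non-decreasing profit functions that can be inverted in constant time. Both results are strengthened.

First, if no item weighs more than $1/k$ of the capacity $W$, for a fixed integer $k\ge1$, then the best constant ratio attainable in polynomial time is exactly $k/(k+1)$, unless $\mathcal P=\mathcal{NP}$. The hardness holds for identical items with an explicit real-analytic penalty. For one overweight item, every positive ratio is hard even with a real-analytic, strictly increasing penalty.

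Second, inversion is shown to be unnecessary. For non-negative non-decreasing profit functions and integer packed weights, a randomized scheme needs only $\tilde O((n+\log W)/\varepsilon)$ function evaluations and $\tilde O((n+\log W)/\varepsilon+1/\varepsilon^2)$ arithmetic operations. For $n\ge2$, $\varepsilon\le1/32$ and $W\ge2/\varepsilon$, this number of evaluations is optimal up to factors polylogarithmic in $n$, $1/\varepsilon$ and $\log W$.

**Keywords** Knapsack problem · Computational complexity · Approximation scheme · Query complexity

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

The Fractional Knapsack Problem with Penalties (FKPP) is due to Malaguti et al. (2019). Its input is a capacity $W>0$ and items $j\in N=\{1,\dots,n\}$, each with a weight $w_j>0$, a profit $p_j>0$ and a penalty function $f_j\ge0$. Packing the fraction $x_j$ of item $j$ earns $F_j(x_j)$, where

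$$F_j(0)=0,\qquad F_j(1)=p_j,\qquad F_j(x)=p_jx-f_j(x)\ \text{ for }0<x<1.$$

The problem is to maximize $\sum_{j\in N}F_j(x_j)$ subject to $\sum_{j\in N}w_jx_j\le W$ and $x\in[0,1]^n$. Weights above $W$ are allowed. Let $F^*\ge0$ be the optimal value. A *$\rho$-approximation algorithm* returns a feasible solution of value at least $\rho F^*$. A *fully polynomial-time approximation scheme* (FPTAS) attains $\rho=1-\varepsilon$ for every $0<\varepsilon<1$ in time polynomial in the input length and $1/\varepsilon$.

An algorithm can access $F_j$ in two ways. An *evaluation* returns $F_j(x)$ for a given $x$. An *inversion* returns the least $x$ at which $F_j$ reaches a given value. Say that FKPP has *integral amounts* if $W$ and all $w_j$ are integers and the packed weights $w_jx_j$ are required to be integers. In this case put $B=\lceil\log_2(W+1)\rceil$. Binary search then inverts a monotone function with $O(B)$ evaluations. Arithmetic operations, rounding, random choices and function accesses have unit cost. The notation $\tilde O$ hides powers of $\log n$, $\log(1/\varepsilon)$ and $\log B$, but not the factor $B$.

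Kovalev (2022) shows that FKPP admits no positive approximation ratio in polynomial time unless $\mathcal P=\mathcal{NP}$. His proof needs an item heavier than $W$ and a discontinuous, non-monotone penalty. For non-negative non-decreasing $F_j$, he lowers the $O(n^4/\varepsilon^2)$ running time of Malaguti et al. (2019) to $O(n^3\log n+n^3/\varepsilon^2)$. Both schemes assume constant-time inversion.

The monotone case is also studied as the nonlinear knapsack problem (Halman et al. 2014) and as the allocation problem of multi-unit auctions (Dobzinski and Nisan 2010). Tabulating each $F_j$ at $\tilde O(1/\varepsilon)$ profit levels turns it into a multiple-choice knapsack problem, for which see Lawler (1979) and Rhee (2015), and Bringmann et al. (2026) for the minimization version. To my knowledge, the best bounds that follow from this literature are $\tilde O(n/\varepsilon^2)$ operations and $\tilde O(n/\varepsilon)$ inversions, the latter costing $\tilde O(nB/\varepsilon)$ evaluations. For the 0-1 knapsack problem, Chen et al. (2026) give an FPTAS as fast as $(\min,+)$-convolution, which is subquadratic for polynomially bounded entries (Alman and Vassilevska Williams 2026).

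Section 2 determines the approximation threshold of FKPP for every integer value of $\lfloor W/\max_j w_j\rfloor$. The value zero gives Kovalev's theorem for real-analytic, strictly increasing penalties. Section 3 treats non-negative non-decreasing profit functions with integral amounts. It replaces the product $nB$ in the number of evaluations by the sum $n+B$, and proves a lower bound that matches up to the factors hidden by $\tilde O$. The scheme is randomized. Its running time has an additional term $1/\varepsilon^2$, which is not claimed to be optimal.

## 2 Non-approximability

Hiding an NP-complete problem in a function of one variable is the method of Cheng and Kovalyov (2002) and Kovalev (2022). Friedman (1984) did this with smooth functions, and encoding integrality by sines goes back to Richardson (1968). The construction below combines these ideas with a change of variable that moves all profitable fractions close to 1.

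Let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\{t\}$ be the fractional part of $t$. Let $\omega(t)$ be either $\sin^2\pi t$ or $4\{t\}^2(1-\{t\})^2$. Both functions vanish at the integers and satisfy $\|t\|^2\le\omega(t)\le1$ and $|\omega'(t)|\le4$. For integers $\alpha\ge0$ and $\lambda,a,b,c,M\ge1$, given in binary, define

$$f(x)=\alpha x+\lambda x(1-x)\,\psi(t(x)),\tag{1}$$

where

$$\psi(t)=\omega(t)+\omega\Big(\frac{t^2-a}{b}\Big),\qquad t(x)=1+\frac{c-1}{1+M(1-x)}.$$

With the first choice of $\omega$, the function $f$ is real-analytic on $[0,1]$ and computable to any precision in polynomial time. With the second, it is twice continuously differentiable and exactly computable at rational points in polynomial time. The next theorem holds for either choice.

**Theorem 1** *Fix an integer $k\ge0$ and a constant $\rho>k/(k+1)$. Unless $\mathcal P=\mathcal{NP}$, FKPP restricted by $kw_j\le W$, $j\in N$, has no polynomial-time $\rho$-approximation algorithm, even for $k+1$ identical items with a penalty of the form (1). For $k=0$, this remains true if the penalty is strictly increasing and $\rho$ is any positive function of the input.*

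*Proof* The following problem is NP-complete (Manders and Adleman 1978; Garey and Johnson 1979, Problem AN1): given positive integers $a,b,c$, is there a positive integer $z<c$ with $z^2\equiv a\pmod b$? Assume that $c\ge3$ and that $z=1$ is not a solution, since the other instances are trivial.

Fix an integer $\mu\ge k+2$ with $\rho(k+1)(1-1/\mu)>k$. For $k=0$, the value $\mu=2$ serves for every positive $\rho$. Set

$$M=\mu c,\qquad w=M(c-2),\qquad W=(k+1)(w-1),\qquad \lambda=w(2c+b)^2.$$

Set $\alpha=0$ if $k\ge1$, and $\alpha=4\lambda c^2M$ if $k=0$. Take $k+1$ items with weight $w$, profit $1+\alpha$ and penalty (1). The construction is polynomial, and $kw\le W$ because $w\ge k+1$. For $0<x<1$, the common profit function is

$$F(x)=x\big(1-\lambda(1-x)\psi(t(x))\big)\le x.$$

On $[0,1]$ we have $1<t(x)\le c$, $0<t'(x)\le cM$, $\psi(t(x))\le2$ and $|\psi'(t(x))|\le12c$. The derivative of the second term of (1) therefore has absolute value at most $\lambda(2+3c^2M)<4\lambda c^2M$. Hence $f$ is strictly increasing when $k=0$. Note also that $t(1-1/w)=c-1$.

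Suppose that the congruence has a solution $z\in\{2,\dots,c-1\}$, and put

$$x=1-\frac{c-z}{M(z-1)}.$$

Then $t(x)=z$, $F(x)=x$ and $1-1/\mu\le x\le1-1/w$. Packing the fraction $x$ of every item is feasible, so $F^*\ge(k+1)(1-1/\mu)$. A $\rho$-approximation algorithm thus returns a solution of value greater than $k$.

Conversely, consider any feasible solution of value greater than $k$. No item earns more than 1, since for $k=0$ the item does not fit entirely. Hence every item earns a positive amount. By the capacity constraint, some item has $0<x_j\le1-1/w$.

Put $t=t(x_j)\in(1,c-1]$ and $\gamma=1/(2c+b)$. The inequality $F(x_j)>0$ gives $\psi(t)<w/\lambda=\gamma^2$. Consequently, the integer $z\in[1,c-1]$ nearest to $t$ satisfies $|z-t|<\gamma$, and $t^2-a$ is within $b\gamma$ of a multiple of $b$. The distance from the integer $z^2-a$ to this multiple is less than $(2c+b)\gamma=1$. So $z$ solves the congruence.

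It follows that the congruence problem is decided by running the approximation algorithm and testing the integers nearest to the numbers $t(x_j)$. □

The matching upper bound is an elementary estimate of a kind familiar for the 0-1 knapsack problem. Its proof is included for completeness.

**Lemma 1** *Let $k\ge1$ be an integer and $kw_j\le W$, $j\in N$. In $O(n\log n)$ time one can find a feasible 0-1 solution whose profit is at least $\frac{k}{k+1}\sum_jp_jx_j$ for every feasible $x\in[0,1]^n$.*

*Proof* Assume that the items do not all fit, and order them by non-increasing $p_j/w_j$. Let $A$ be the longest prefix that fits, $P$ its profit, and $i$ the next item. Write $w(A)+\xi w_i=W$ with $0\le\xi<1$. Then $\sum_jp_jx_j\le P+\xi p_i$ for every feasible $x$. If $P\ge k\xi p_i$, the set $A$ suffices.

Otherwise, $k\xi p_i>P\ge p_iw(A)/w_i\ge(k-\xi)p_i$. Hence $\xi>1/2$, and $e=(1-\xi)w_i$ satisfies $0<2e<w_i$. Make each item of $A$ with weight at least $e$ a group by itself. Collect the other items of $A$ into groups, closing a group as soon as its weight reaches $e$. Every closed group has weight in $[e,W/k]$, and the remainder weighs less than $e$.

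There are at least $k$ groups, since otherwise
$$w(A)<(k-1)W/k+e\le W-w_i+e=w(A).$$
Replace the least profitable group by item $i$. The result is feasible and has profit at least $(1-1/k)P+p_i$. This is at least $\frac{k}{k+1}(P+p_i)$ because $P\le kp_i$. □

Since $F_j(x)\le p_jx$, Theorem 1 and Lemma 1 give the following.

**Corollary 1** *Unless $\mathcal P=\mathcal{NP}$, for each fixed integer $k\ge1$, the best constant ratio attainable in polynomial time for FKPP with $kw_j\le W$, $j\in N$, is exactly $k/(k+1)$.*

**Remark 1** For $k\ge1$, the penalties in Theorem 1 cannot be made non-decreasing, because that case has an FPTAS. Indeed, every feasible $x$ then satisfies $\sum_jp_jx_j\le2F^*$, and $p_j\le F^*$ for all $j$. Round each fractional $x_j$ down to a power of $1/(1+\eta)$, or to zero if $x_j<\eta/n$. For non-decreasing $f_j$, the loss is at most $\eta p_jx_j$ or $\eta p_j/n$, respectively, and so at most $3\eta F^*$ in total. The rounded problem is a multiple-choice knapsack problem, which has an FPTAS (Lawler 1979).

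## 3 Non-negative non-decreasing profit functions: an approximation scheme

Consider FKPP with integral amounts and non-negative non-decreasing profit functions. Write $G_j(y)=F_j(\min\{1,y/w_j\})$ for $y=0,\dots,W$. The task is to maximize $\sum_jG_j(y_j)$ subject to $\sum_jy_j\le W$. The scheme uses only that each $G_j$ is non-decreasing with $G_j(0)=0$, so it also applies to multi-unit allocation with such functions.

Add zero functions so that $n=2^h$ with $h\ge1$. The number $L=\max_jG_j(W)$ satisfies $L\le F^*\le nL$, and it can be assumed positive. The scheme is run with the profits divided by each of $L,2L,\dots,nL$, and the best solution found is returned. Feasibility and the bounds on the work will hold in every run. For the analysis of the solution quality, assume therefore that $1/2\le F^*\le1$.

Put $\sigma=\varepsilon/(400h^5)$. Let $S$ consist of 0 and the numbers $1,(1+\sigma)^{-1},(1+\sigma)^{-2},\dots$, down to the first one that is at most $\sigma/n$. Then $|S|=\tilde O(1/\varepsilon)$. Rounding at most $n$ non-negative numbers of total at most 1 down to $S$ loses at most $2\sigma$ in total.

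An *option* is a pair $q=(j,p)$ with $j\in N$ and $p\in S$. Its weight $r(q)$ is the least $y$ with $G_j(y)\ge p$, or $W+1$ if there is none. A test of the form $r(q)\le y$ takes at most one evaluation. A *selection* is a vector $s\in S^n$, with profit $\sum_js_j$ and weight $\sum_jr(j,s_j)$. Every selection of weight at most $W$ has profit at most $F^*\le1$. Rounding an optimal solution gives such a selection with profit at least $F^*-2\sigma$.

Computing all the weights $r(q)$ would be too expensive. The scheme instead keeps upper bounds $\bar r(q)\ge r(q)$, which only decrease. Initially $\bar r(j,0)=0$, and the other bounds equal $W+1$. The *$\bar r$-weight* of a selection is its weight computed from these bounds. Two procedures are used. The first solves the problem defined by $\bar r$, and the second improves $\bar r$.

**List merging procedure.** Merging lists along a binary tree is standard (Rhee 2015; Chan 2018). Random distribution of the items is used by Bringmann (2017), Mao (2024) and Vaughn (2026), and Mao also uses sums of polygons. The analysis relies on the classical fact that the multiple-choice knapsack relaxation has an optimum with at most one fractional class (Sinha and Zoltners 1979).

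Place the items in uniformly random order at the leaves of a complete binary tree, whose root has depth 0. For a node $v$, let $s(v)$ and $\bar r(s,v)$ denote the sums of $s_j$ and of $\bar r(j,s_j)$ over the items below $v$. Each node receives a list $\mathcal L_v$ of at most $|S|$ points of the form (weight, profit). The list of leaf $j$ consists of the points $(\bar r(j,p),p)$, $p\in S$.

To *thin* a set of points to a grid means to round the profits down to the grid and keep one lightest point for each rounded profit. Let $v$ have depth $\ell$ and children $v_1,v_2$, and put $\tau=\min\{\sigma,2^{-\ell}\}$. For every pair $a_1,a_2\in\{2^{-\ell},2^{1-\ell},\dots,1\}$, do the following.

1. For $i=1,2$, take the points of $\mathcal L_{v_i}$ with profit at most $a_i$ and thin them to the multiples of $\delta=\sigma2^\ell a_1a_2$. Divide the result into *blocks* according to the value of $\lfloor\text{profit}/\tau\rfloor$.
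2. For every block $X$ of the first child and every block $Y$ of the second, compute the vertices of the convex hull of $X+Y$.

Thin the set of all these vertices to $S$ to obtain $\mathcal L_v$. By following pointers, every point can be *realized* by a selection for the items below $v$ that has the point's weight as its $\bar r$-weight and at least the point's profit.

**Lemma 2** *The list merging procedure takes $\tilde O(n/\sigma+1/\sigma^2)$ operations and no evaluations. Let $s$ be a selection of $\bar r$-weight at most $W$, fixed before the random order is drawn. With probability at least $9/10$, every list $\mathcal L_v$ contains a point of weight at most $\bar r(s,v)$ and profit at least $s(v)-\Delta$, where $\Delta=60h^3\sigma$.*

*Proof* Fix $v,a_1,a_2$, and let child $i$ supply $m_i$ points in $b_i$ blocks. Then $m_i\le a_i/\delta+1\le1/\sigma+1$. The hull of $X+Y$ has at most $|X|+|Y|$ vertices and is found by merging the edges of the two hulls by slope. Step 2 therefore costs $\tilde O(m_1b_2+m_2b_1)$.

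If $a_1<\delta$, then $m_1\le1$ and $m_1b_2\le1/\sigma+1$. Otherwise,
$$m_1b_2\le\frac{2a_1}{\delta}\cdot\frac{2a_2}{\tau}=\frac{4}{\sigma2^\ell\tau}\le\frac{4}{2^\ell\sigma^2}+\frac4\sigma.$$
The term $m_2b_1$ is symmetric. There are $2^\ell$ nodes at depth $\ell$ and at most $h^2$ pairs $(a_1,a_2)$, which gives the time bound.

For the second statement, define
$$\Phi_\ell=2^\ell\sum_{v\text{ at depth }\ell}s(v_1)s(v_2),\qquad 0\le\ell<h.$$
Two given distinct items lie below the first and second child, respectively, of a common node at depth $\ell$ with probability
$$\frac12\cdot\frac{n2^{-\ell-1}}{n-1}\le2^{-\ell-1}.$$
Since $\sum_js_j\le1$, it follows that $\mathbb E\,\Phi_\ell\le1/2$. By Markov's inequality, $\sum_\ell\Phi_\ell\le5h$ with probability at least $9/10$. Assume this event and fix a node $v_0$.

Moving up from the leaves, we choose a point of $\mathcal L_v$, with profit $P_v$, for each node $v$ at depth $\ell$ in the subtree of $v_0$. The chosen points will have total weight at most $\bar r(s,v_0)$ and satisfy

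$$P_v\le s(v)+2(h-\ell)2^{-\ell}.\tag{2}$$

As they are realizable and weigh at most $W$, their total profit is at most 1. At the leaves, choose the points given by $s$.

Suppose that the points at depth $\ell+1$ have been chosen. For a node $v$ at depth $\ell$, take the smallest admissible $a_i\ge P_{v_i}$. By (2), $a_i\le2(s(v_i)+h2^{-\ell})$. Replace the two points of its children by their representatives after Step 1. This adds no weight and loses at most $2\delta$ in profit. Over all nodes $v$ at this depth, the loss is at most
$$8\sigma2^\ell\sum_v\big(s(v_1)+h2^{-\ell}\big)\big(s(v_2)+h2^{-\ell}\big)\le8\sigma(\Phi_\ell+h+h^2).$$

Let $X_v$ and $Y_v$ be the blocks containing the representatives, and let $C_v$ be the convex hull of $X_v+Y_v$. Maximize the total profit over $\prod_vC_v$, subject to the total weight not exceeding its current value. An optimal vertex of this linear program lies on a face of $\prod_vC_v$ of dimension at most one. Hence all its components are vertices of their polygons, except possibly one that lies on an edge.

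Move this component to a lighter end of its edge. Profits within each $C_v$ differ by at most $2\tau$, so the loss is at most $2\sigma$. For the same reason, the vertex chosen for $v$ has profit at most $P_{v_1}+P_{v_2}+2\cdot2^{-\ell}$, which gives (2). Finally, pass to the representatives of the chosen vertices in the lists $\mathcal L_v$. This adds no weight and loses at most another $2\sigma$.

The loss at depth $\ell$ is thus at most $8\sigma\Phi_\ell+20h^2\sigma$. The total loss is at most $40h\sigma+20h^3\sigma\le\Delta$. □

**Weight refinement procedure.** This procedure is the main new step. It computes only $\tilde O(1/\varepsilon)$ weights exactly. The others are estimated to a few significant digits of their excess over suitable thresholds, and a single exchange pays for all the estimation errors. The exact weights are chosen by the sampling method of Clarkson (1995). A precedent for the additive bound is the result of Gao et al. (1993) that the minimum of $m$ numbers of $B$ bits can be found with $O(m+B)$ unary tests.

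The procedure has a parameter $u\in\{1,2,4,\dots,n\}$. Put
$$2^d=\min\{32u,n\},\qquad K=\Big\lfloor\frac{64h}{u\sigma}\Big\rfloor,\qquad Z=2^dK\le\frac{2048h}{\sigma}.$$

*Step 1.* Run the list merging procedure with a fresh random order. Put $g_v(0)=0$. For an integer $t\ge1$, let $g_v(t)$ be the least weight of a point of $\mathcal L_v$ with profit at least $t\sigma$, or $\infty$ if there is none.

Build an acyclic network on the states $(v,i)$, where $v$ has depth at least $d$ and $i\in\{0,\dots,K\}$. Let $v$ have depth $\ell>d$, sibling $v'$ and parent $v^+$. There is an arc of length $g_{v'}(t)$ from $(v,i)$ to $(v^+,i+t)$ whenever this length is finite, $0\le t\le32h2^{-\ell}/\sigma$ and $i+t\le K$. The states at depth $d$ are called *terminals*.

An option $q=(j,p)$ is *active* if $\lfloor p/\sigma\rfloor\le K$. For an active option and a terminal $z$, let $D(q,z)$ be the distance from $(j,\lfloor p/\sigma\rfloor)$ to $z$. The network stays fixed in the remaining steps.

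*Step 2.* Maintain a set $R$ of active options whose weights are known exactly, starting with the options $(j,0)$. For terminals $z$ and active options $q$, define
$$A(z)=\min_{q'\in R}\{r(q')+D(q',z)\},\qquad \theta(q)=\max\Big\{0,\ \max_{z:\,D(q,z)<\infty}\{A(z)-D(q,z)\}\Big\}.$$
Infinite values are allowed. Find the set $V$ of active options with $r(q)<\theta(q)$, using one test per option.

While $V\ne\emptyset$, repeat the following round. Draw a uniformly random subset of $V$ of size $\min\{|V|,2Z\}$. Find the weights of its members by binary search, set $\bar r=r$ for them, and add them to $R$. Then recompute $A$, $\theta$ and $V$. If $V$ is still non-empty after $\lceil\log_2(8n|S|)\rceil$ rounds, terminate the procedure.

*Step 3.* Now $\theta(q)\le r(q)$ for every active $q$. Among the integers $e\in[0,2^B]$ with at most $h+1$ significant binary digits, find by binary search the least one with $r(q)\le\theta(q)+e$. Replace $\bar r(q)$ by $\min\{\bar r(q),\theta(q)+e\}$.

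Rounding an integer up to $h+1$ significant digits has relative error at most $2^{-h}=1/n$. After Step 3, every active option therefore satisfies

$$\bar r(q)\le r(q)+\frac{r(q)-\theta(q)}{n}.\tag{3}$$

To measure progress, call a pair $(s,J)$ a *$u$-witness* if $s$ is a selection, $J\subseteq N$, $|J|\le u$ and

$$\sum_{j\in J}r(j,s_j)+\sum_{j\notin J}\bar r(j,s_j)\le W.\tag{4}$$

Its profit is that of $s$, and is at most 1. Witnesses occur only in the analysis. A witness remains one when $\bar r$ decreases.

**Lemma 3** *The weight refinement procedure takes $\tilde O((n+B)/\sigma)$ evaluations and $\tilde O((n+B)/\sigma+1/\sigma^2)$ operations. If a $u$-witness of profit $P$ exists before it is run with parameter $u$, then, with probability at least $1/2$, a $(u/2)$-witness of profit at least $P-62h^4\sigma$ exists afterwards.*

*Proof* The number of arcs is at most
$$\sum_{\ell=d+1}^h2^\ell(K+1)\big(32h2^{-\ell}/\sigma+1\big)=\tilde O(n/\sigma+1/\sigma^2),$$
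and there are $\tilde O(n/\sigma)$ states and options. All values $A(z)$ are found by one forward pass through the network, and all values $\theta(q)$ by one backward pass. A round of Step 2 uses $O(n|S|+ZB)$ evaluations. Step 3 searches among $O(nB)$ integers per option, and so uses $O(n|S|\log(nB))$ evaluations. Together with Lemma 2, this proves the bounds on the work.

Fix a $u$-witness $(s,J)$ of profit $P$. We show that three events hold together with probability at least $1/2$, and then construct the new witness.

*First event: Step 2 ends with $V=\emptyset$.* An active option $q$ belongs to $V$ exactly when $r(q)+D(q,z)<A(z)$ for some terminal $z$. The terminals $(v,0)$ have $A=0$, so only the other $Z$ terminals matter. As $A$ decreases, $V$ can only shrink. If $|V|\le2Z$, the next round empties it.

Otherwise, fix a terminal $z$ and order $V$ by $r(q)+D(q,z)$. An option can stay in $V$ on account of $z$ only if it precedes all the sampled options. The expected number of such options is $(|V|-2Z)/(2Z+1)\le|V|/(2Z)$. Hence each round at least halves the expected size of $V$, and the first event fails with probability at most $1/8$.

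*Second event: the lists approximate $s$ outside $J$.* Let $s'$ be obtained from $s$ by setting the entries in $J$ to zero. Its $\bar r$-weight is at most $W$. The conclusion of Lemma 2 for $s'$ fails with probability at most $1/10$.

*Third event: at most $u/2$ items of $J$ are bad.* Call the ancestor of leaf $j$ at depth $d$ the *group* of $j$. Call the siblings of the nodes of depth greater than $d$ on the path from leaf $j$ to its group the *side nodes* of $j$. The side nodes partition the other items of the group. An item $j\in J$ is *good* if

- (a) $s_j\le32/u$;
- (b) no other item of $J$ lies in its group;
- (c) $s(v')\le32h2^{-\ell}$ for each of its side nodes $v'$, where $\ell$ is the depth of $v'$.

Otherwise it is *bad*. At most $u/32$ items violate (a). Condition (b) always holds if $d=h$, and otherwise fails with probability at most $u2^{-d}=1/32$. For the side node at depth $\ell$,
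$$\mathbb E\,s(v')\le\frac{n2^{-\ell}}{n-1}\le2^{1-\ell},$$
so (c) fails with probability at most $1/16$. The expected number of bad items is at most $u/8$, and the third event fails with probability at most $1/4$.

Since $1/8+1/10+1/4<1/2$, it remains to construct a witness when all three events hold. If there is no good item, $(s,J)$ is already a $(u/2)$-witness. So assume that there is one.

The group $v$ of a good item $j$ satisfies $s(v)\le32/u+32h2^{-d}\le64h/u$, because $2^d\ge u$. In particular, the option $(j,s_j)$ is active. Among the options $(j,s_j)$ of good items, choose $q^*=(j^*,s_{j^*})$ with the largest excess
$$e^*=r(q^*)-\theta(q^*)\ge0,$$
and let $v^*$ be the group of $j^*$.

For each side node $v'$ of $j^*$, put
$$t_{v'}=\max\{0,\lfloor(s(v')-\Delta)/\sigma\rfloor\}.$$
By (b), $s$ and $s'$ agree below $v'$. The second event therefore gives $g_{v'}(t_{v'})\le\bar r(s,v')$, with $\bar r$ as it was in Step 1. By (c) and the bound on $s(v^*)$, the numbers $t_{v'}$ define a path in the network from the starting state of $q^*$ to a terminal $z=(v^*,i)$. This terminal satisfies
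$$i\sigma\ge s(v^*)-\sigma-h(\Delta+\sigma)\ge s(v^*)-62h^4\sigma.$$

Before the procedure, the items below $v^*$ contributed to (4) the amount

$$r(q^*)+\sum_{v'}\bar r(s,v')\ \ge\ e^*+\theta(q^*)+D(q^*,z)\ \ge\ e^*+A(z).\tag{5}$$

Take an option of $R$ and a path that attain $A(z)$, and realize the list points on this path, using zero profits for the arcs with $t=0$. This gives a selection for the items below $v^*$ with profit at least $i\sigma$ and new $\bar r$-weight at most $A(z)$. Substitute it into $s$, and remove all good items from $J$.

By (5), the contribution of the items below $v^*$ to (4) falls by at least $e^*$. By (3) and the choice of $q^*$, the contribution of each other good item rises by at most $e^*/n$. No other contribution rises, and by (b) no bad item is affected by the substitution. Hence (4) still holds, and the new pair is the required witness. □

The scheme runs the weight refinement procedure $\lceil\log_2(10(h+1))\rceil$ times for each of $u=n,n/2,\dots,1$, in this order. It then runs the list merging procedure once more and realizes the most profitable root point of weight at most $W$ by a selection $s$. It outputs $y_j=\bar r(j,s_j)$, or zero if there is no such point. The corresponding fractions are $x_j=\min\{1,y_j/w_j\}$.

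**Theorem 2** *For FKPP with integral amounts and non-negative non-decreasing profit functions, the scheme always returns a feasible solution. With probability at least $4/5$, its value is at least $(1-\varepsilon)F^*$. The scheme uses no inversions,*
$$\tilde O\Big(\frac{n+B}{\varepsilon}\Big)\ \text{evaluations and}\quad \tilde O\Big(\frac{n+B}{\varepsilon}+\frac1{\varepsilon^2}\Big)\ \text{operations}.$$

*Proof* The output is feasible and satisfies $G_j(y_j)\ge s_j$, because $r(j,s_j)\le y_j\le W$. The bounds on the work follow from Lemmas 2 and 3.

Initially, the rounded optimal solution with $J=N$ is an $n$-witness of profit at least $F^*-2\sigma$. For each $u$, the witness at hand persists until a run succeeds in the sense of Lemma 3. All runs for this $u$ fail with probability at most $1/(10(h+1))$. With probability at least $9/10$, the $h+1$ values of $u$ thus lead to a $(1/2)$-witness. Its set $J$ is empty, so it is a selection of $\bar r$-weight at most $W$.

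Lemma 2 applies to this selection with probability at least $9/10$. The total loss is then at most
$$2\sigma+62(h+1)h^4\sigma+60h^3\sigma\le186h^5\sigma<\varepsilon/2\le\varepsilon F^*.\qquad\square$$

Repeating the scheme and keeping the best solution makes the failure probability exponentially small in the number of repetitions.

**Remark 2** Lemma 2 does not use integrality. In the model of Kovalev (2022), with real variables and constant-time inversion (the infima being attained), set $\bar r=r$ and omit the refinement. The running time is then $\tilde O(n/\varepsilon+1/\varepsilon^2)$.

**Lower bound.** The following construction adapts the complementary staircases used by Nisan and Segal (2006) for exact multi-unit allocation. Here the positions of the steps are hidden as well.

**Theorem 3** *Let $n\ge2$, $0<\varepsilon\le1/32$, and let $W\ge2/\varepsilon$ be an integer. Consider a randomized algorithm for FKPP with integral amounts and non-negative non-decreasing profit functions that finds a $(1-\varepsilon)$-approximate solution with probability at least $2/3$. If it accesses the functions only by evaluations, it needs*
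$$\Omega\Big(\frac{n+\log(\varepsilon W)}{\varepsilon}\Big)$$
*of them in the worst case, even if $w_j\le W$, $j\in N$. If inversions are also allowed, it needs $\Omega(n/\varepsilon)$ accesses.*

*Proof* Put $T=\lceil\varepsilon W\rceil$, $m=\lfloor W/(8T)\rfloor$ and $c_i=\lceil W/3\rceil+iT$ for $i=0,\dots,m$. Give every item weight and profit $w=\lceil3W/4\rceil$. The assumptions imply
$$2\le T\le W/16,\qquad m\ge\max\{2,1/(32\varepsilon)\},\qquad c_m\le W/2,\qquad w\le W-2T.$$

Choose $t_i\in\{c_{i-1},\dots,c_i-1\}$, $i=1,\dots,m$, independently and uniformly. In the *base instance*, define for $y<w$
$$G_1(y)=\max\{c_{i-1}\mid t_i\le y\},\qquad G_j(y)=\max\{W-c_i\mid y>W-t_i\},\quad j\ge2,$$
where the maximum of the empty set is zero. For $j\ge2$ and $1\le i\le m$, the instance $I_{ji}$ is obtained by raising the single value $G_j(W-t_i)$ to $W-c_i$. In all these instances the functions are non-decreasing and satisfy $G_j(y)\le y$. The penalties are therefore non-negative.

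To earn a positive profit, item 1 needs weight at least $W/3$, and any other item needs more than $W/2$. So either at most one item earns a profit, which is at most $w$, or exactly two do, namely item 1 and one other item, both packed fractionally.

Suppose that the second case occurs and the raised value is not used. Then the total profit is $c_{i-1}+W-c_{i'}$ for some indices with $t_i<t_{i'}$, and this is at most $W-2T$. On the other hand, in $I_{ji}$ the solution $y_1=t_i$, $y_j=W-t_i$ earns $W-T$. Since $(1-\varepsilon)(W-T)>W-2T$, every $(1-\varepsilon)$-approximate solution of $I_{ji}$ has $y_j=W-t_i$.

Choose $(j,i)$ uniformly at random. By averaging, the random choices of the algorithm can be fixed so that it succeeds on this distribution with probability at least $2/3$. Let it finally evaluate $G_j(y_j)$ for the item $j\ge2$ with $y_j>W/2$ in its output, if there is one. Let $Q$ bound its number of evaluations, including this one.

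Say that the run on the base instance *hits* $(j,i)$ if it evaluates $G_j(W-t_i)$. The runs on $I_{ji}$ and on the base instance agree until this evaluation, so success on $I_{ji}$ implies a hit. The expected number of pairs hit is thus at least $\frac23(n-1)m$, and

$$Q\ge\tfrac23(n-1)m.\tag{6}$$

The answer to an inversion also differs from its answer in the base instance for at most one pair $(j,i)$. Counting this as a hit proves (6) when inversions are allowed.

Return to evaluations only. The expected number of indices $i$ occurring in hit pairs is at least $2m/3$. With probability at least $1/2$, it is therefore at least $m'=\lceil m/3\rceil$.

Each evaluation in the base instance has at most two possible answers, since it depends on at most one comparison with one $t_i$. A vector $(t_1,\dots,t_m)$ with at least $m'$ hit indices is consequently determined by the following data:

- at most $Q$ answer bits;
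- at most $Q$ bits that mark one hit for each of $m'$ indices;
- the other $m-m'$ coordinates.

Indeed, the answer bits reproduce the run, and a marked evaluation $G_j(y)$ reveals both $i$ and $t_i=W-y$. Hence $T^m/2\le4^QT^{m-m'}$, that is,
$$2Q+1\ge\frac m3\log_2T.$$
Together with (6), this proves the theorem. □

Since $B=O(\log(\varepsilon W)+\log(1/\varepsilon))$, the evaluation bounds of Theorems 2 and 3 agree up to the factors hidden by $\tilde O$, throughout the range of Theorem 3. If also $n+B\ge1/\varepsilon$, the running time in Theorem 2 is optimal in the same sense.

The instances of Theorem 3 extend to real variables as step functions, with the same optimal values. As $W$ can be arbitrarily large, some assumption on precision, such as integral amounts, is unavoidable when only evaluations are available.
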